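\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{pace}}}
\newcommand{\tO}{\widetilde O}

\title{\textbf{The Price of Irrelevant Coordinates\\ in Budgeted LLM Routing under Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
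A router with hard budgets must track a drifting relation between a $p$-dimensional context and the quality and resource use of each model. When this relation is sparse, the known regret bound against the paced fluid benchmark is $\tO(\sqrt T+T^{2/3}V_T^{1/3})$, where $V_T$ is the path variation. The dimension enters only through logarithms. We ask whether irrelevant coordinates are really this cheap.

They are not. Let $N\ge1$ bound the expected number of requests whose local linear program is close to degenerate. For well-conditioned contexts and fixed sparsity, audit rate, and portfolio size, the minimax paced regret is, up to logarithmic factors,
\[
\sqrt N+N^{2/3}V_T^{1/3}+\min\bigl\{\sqrt p\,V_T,\;T^{1/3}V_T^{2/3}\bigr\}.
\]
The known rate is the case $N=T$. Without near-degenerate requests and in fixed dimension, regret is $\tO(1+V_T)$. The factor $\sqrt p$ is unavoidable even if quality is known, every request is audited, and cost depends on a single coordinate. It disappears when the budgets are removed.

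The upper bound comes from a control theorem that charges a nondegenerate request for the squared bias of its predictions and not for their variance. The policy runs in polynomial time, is feasible on every sample path, and knows neither $N$ nor $V_T$.
\end{abstract}

\section{Introduction}

A service that operates several language models chooses one for each request, while all requests draw on the same compute and latency budgets. The choice is based on a prompt embedding, and most coordinates of that embedding predict nothing useful. The few that do matter can change whenever a model is updated.

Lee and Wong \cite{lw} formalize this setting with sparse linear outcome models, a random stream of shadow audits, and a \emph{paced} benchmark. For each request, the benchmark plays the best mixture of models whose expected consumption is within the per-request rate. With a tuned window, their regret bound is $\tO(\sqrt T+T^{2/3}V_T^{1/3})$ at fixed sparsity and audit rate. It suggests that a designer can enlarge the embedding at logarithmic cost.

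The standard instances that force this rate contain two nearly tied models. Many portfolios have no such ties. With one expensive model and a fallback, for example, the benchmark always mixes the same two actions, and only the mixing weight must be learned. This leads to our question: \emph{when it is clear which models to mix, what does drift cost, and are irrelevant coordinates still nearly free?}

We show that drift then costs much less than the known bound, and that irrelevant coordinates have a polynomial price. Both facts have one cause. Expected reward is linear in the mixing weights, so a router can tolerate very noisy weights if they are correct on average. Sparse regression reduces noise by introducing bias. Removing that bias at bounded variance takes about $p$ observations, and the model drifts while they are collected.

\subsection{Contributions}

\paragraph{A bias-to-regret theorem.}
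Theorem~\ref{thm:control} holds for any number of models and resources. On nondegenerate requests it requires only constant prediction accuracy, and it charges the square of the prediction bias. Pacing and hard feasibility on these requests cost $O(\log T)$ in place of $\tO(\sqrt T)$.

\paragraph{An estimator with small total bias.}
We pair an adaptive sparse estimator with dense least squares on the last $\tO(p)$ requests. The sparse estimator decides when the dense fits can be trusted. The total squared bias is $\tO(1+\min\{\sqrt p\,V_T,T^{1/3}V_T^{2/3}\})$.

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that the resulting regret is optimal jointly in $T$, $V_T$, $p$, and $N$, up to logarithmic factors. It applies to every policy that respects the total budget, including policies that do not pace.

\section{Related Work}

\subsection{Routing and paced benchmarks}

The model and benchmark follow \cite{lw}, with the changes stated in Section~\ref{sec:model}. Stradi et al.\ \cite{stradi} obtain $\tO(\sqrt T)$ dynamic regret against a per-round spending plan when outcomes are seen before acting. Sarkar and Sinha \cite{sarkar} study per-round feasible comparators with adversarial contexts and a fixed outcome model. Braverman et al.\ \cite{braverman} obtain horizon-free regret against finitely many paced experts when play is fractional and outcomes are seen before acting. In our setting, actions are sampled and their means are unknown and drifting.

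\subsection{Fast rates with resource constraints}

Stationary bandits with knapsacks admit logarithmic regret under nondegeneracy \cite{flajolet,lsy,kumar}. We borrow from \cite{flajolet,kumar} the idea of steering consumption by perturbing the right-hand side of a basic solution. Ma, Xia, and Jiang \cite{ma} give conditions under which a stationary sparse problem has regret logarithmic in both horizon and dimension. Ben Yahmed \cite{benyahmed} obtains logarithmic regret with $\tO(\sqrt T)$ constraint violation for stationary contextual problems. These works use an aggregate benchmark. We treat the paced benchmark, and allow the optimal basis to change with every request.

\subsection{Nonstationarity and estimation bias}

The $T^{2/3}V_T^{1/3}$ rate and its block construction are due to Besbes, Gur, and Zeevi \cite{bgz}. Liu, Jiang, and Li \cite{ljl} extend them to knapsacks. Our lower bound for the terms involving $N$ is this construction. Xu et al.\ \cite{xu} prove polylogarithmic regret for nonstationary online linear programming, given an advance sample from each period's distribution.

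Our sparse estimator is the Dantzig selector \cite{ct}, with its window chosen by Lepski's method \cite{lepski}. Inverting a matrix nearly without bias from independent samples is a known device; see \cite{abh}. The cancellation of first-order bias resembles orthogonality in debiased machine learning \cite{dml}. Lower bounds on the bias--variance tradeoff in sparse estimation appear in \cite{dsh}. We are not aware of an earlier paced regret bound in terms of squared bias, or of the rate $\sqrt p\,V_T$.

\section{Model}\label{sec:model}

\subsection{Requests, audits, and budgets}

There are $K$ models, a fallback action $0$ with zero reward and consumption, and $m$ resources. Put $d=m+1$ and assume $T\ge3$. In round $t$ the router sees a context $X_t\in\cX$ and chooses $A_t$. It then observes the reward $R_t(A_t)\in[0,1]$ and consumption $C_t(A_t)\in[0,1]^m$. Their conditional means are $\mu_t(x,a)$ and $g_t(x,a)$. We collect the means at $X_t$ in a \emph{table} $M_t\in[0,1]^{d\times K}$.

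Each round is audited independently with probability $\rho$. After the decision, an audit reveals a table $Y_t\in[0,1]^{d\times K}$ with $\E[Y_t\mid X_t]=M_t$. Audits are separate replays: given $X_t$, the table $Y_t$ is independent of the live outcomes $(R_t,C_t)$. The tuples $(X_t,R_t,C_t,Y_t)$ are independent across rounds, and their laws may depend on $t$.

A policy is \emph{hard feasible} if $\sum_tC_t(A_t)\le Tb$ almost surely, where $b\in(0,1]^m$. Write $b_{\min}=\min_ib_i$. We use $\|\cdot\|$ for Euclidean and operator norms, and $|M|$ for the largest absolute entry of a matrix.

\subsection{Sparse drifting outcomes}

\begin{assumption}\label{ass:linear}
We have $\cX\subseteq[-1,1]^p$ and $\kappa I\preceq\E X_tX_t^\top\preceq\kappa^{-1}I$ for all $t$. At every $x\in\cX$, entry $e$ of the mean table equals $x^\top\theta_{t,e}\in[0,1]$, where $\theta_{t,e}$ is deterministic and $s$-sparse.
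\end{assumption}

Within these bounds, the context law is unknown and may change arbitrarily. The path variation is $V_T=\sum_{t=2}^T\Delta_t$, where
\[
\Delta_t=\sup_{x,a}\bigl(|\mu_t(x,a)-\mu_{t-1}(x,a)|+\|g_t(x,a)-g_{t-1}(x,a)\|_\infty\bigr).
\]

Compared with \cite{lw}, we omit clipping, impose the independence above, and replace a restricted eigenvalue condition by bounds on the second moment. We also bound features coordinatewise. Features of Euclidean norm at most one have restricted eigenvalue at most $1/p$, which would hide the dimension inside a constant.

\subsection{Paced benchmark and separation}

Let $v_t$ be the largest value of $\sum_a\pi_a\mu_t(X_t,a)$ over distributions $\pi$ on the actions with $\sum_a\pi_ag_t(X_t,a)\le b$. The paced regret is
\[
\Reg=\E\sum_{t=1}^T\bigl(v_t-R_t(A_t)\bigr).
\]
For any table, this local program has the standard form
\[
\max\{r^\top z:\ Gz=\bar b,\ z\ge0\},\qquad \bar b=(b,1).
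\]
Action $a$ has column $(g(a),1)$ and reward $\mu(a)$. The slack of resource $i$ has the $i$th unit vector as its column, and reward $0$.

Fix $\sigma\in(0,1]$. A table is \emph{$\sigma$-separated} if there is a basis $\cB$ of $d$ columns for which $z=G_\cB^{-1}\bar b$ and $y=G_\cB^{-\top}r_\cB$ satisfy
\[
\|G_\cB^{-1}\|\le1/\sigma,\qquad z\ge\sigma\one,\qquad y^\top G_j-r_j\ge\sigma\quad(j\notin\cB).
\]
The optimum is then unique and has support $\cB$, so separation can be tested by solving the program. The first $m$ coordinates of $y$ are the resource prices. Define
\[
\cN=\{t:M_t\text{ is not $\sigma$-separated}\},\qquad N_T=\E|\cN|.
\]
The router chooses $\sigma$. We make no assumption on $N_T$.

\section{Debiased Paced Routing}

The policy, DPR, uses the parameters
\[
\Lambda=\frac{4\sqrt d}{\sigma},\quad
\gamma=\frac{\sigma^2}{72\Lambda},\quad
\varepsilon=\frac{\gamma\sigma}{64d^2},\quad
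\eta=\frac{\gamma}{42\log T},\quad
L=\lceil\log_2T\rceil.
\]

\subsection{Pilots and replicas}\label{sec:interface}

In round $t$, an estimator uses $X_t$ and past audits to produce a \emph{pilot} table $M_t^0\in[0,1]^{d\times K}$ and \emph{replicas} $M_t^1,\dots,M_t^L$ with $|M_t^j-M_t^0|\le3\varepsilon$.

Let $\cH$ be generated by the contexts, audit indicators, audit tables, and estimator coins of all $T$ rounds. We require a $\sigma$-field $\cG\subseteq\cH$ with two properties. All contexts and pilots are $\cG$-measurable. For each $t$, the $L$ replicas are conditionally independent given $\cG$. Dependence across rounds is unrestricted. The pilot error and replica bias are
\[
\beta_t=|M_t^0-M_t|,\qquad B_t=\max_{1\le j\le L}\bigl|\E[M_t^j\mid\cG]-M_t\bigr|.
\]
Round $t$ is \emph{accurate} if $\beta_t\le\varepsilon$. Let $\cI$ be the set of inaccurate rounds. The controller does not observe $\beta_t$ or $B_t$.

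\subsection{Refinement, price feedback, and meter}

Start with the internal price vector $\nu_1=0\in\mathbb R^m$. Round $t$ proceeds as follows.

\begin{enumerate}
\item If some remaining capacity is below $1$, use the fallback from now on.
\item If the pilot is not $\sigma/2$-separated, sample $A_t$ from an optimal solution of the pilot program, set $\nu_{t+1}=\nu_t$, and end the round.
\item Otherwise call the round \emph{regular}. Let $G^j,r^j$ be the data of $M_t^j$ restricted to the pilot's basis, and let $H=(G^0)^{-1}$. Starting from $z^{-1}=y^{-1}=0$, compute for $j=0,\dots,L$
\begin{equation}\label{eq:refine}
z^j=z^{j-1}+H(\bar b-G^jz^{j-1}),\qquad
y^j=y^{j-1}+H^\top\bigl(r^j-(G^j)^\top y^{j-1}\bigr).
\end{equation}
\item Let $\widehat\lambda_t$ be the first $m$ coordinates of $y^L$, and set
\begin{equation}\label{eq:mix}
z_t=z^L+\gamma H\binom{\widehat\lambda_t-\nu_t}{0}.
\end{equation}
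Extend $z_t$ by zeros outside the basis. Sample $A_t$ from its action coordinates, and let $w_t$ be its slack coordinates.
\item Put $\xi_t=C_t(A_t)+w_t-b$. Let $\nu_{t+1}$ be the projection of $\nu_t+\eta\xi_t$ onto the ball $\{\|\nu\|\le8\Lambda\}$.
\end{enumerate}

\subsection{Estimation on two time scales}\label{sec:estimator}

Set
\[
\ell=20\log(pKdT),\qquad
\alpha=\frac{64s\sqrt\ell}{\kappa\rho},\qquad
W=\Bigl\lceil\max\Bigl\{\alpha^2,\frac{4pL\ell}{\kappa\rho\varepsilon^2}\Bigr\}\Bigr\rceil.
\]
Assign each audit independently to fold $0$ with probability $1/2$, and otherwise to a uniformly chosen fold in $\{1,\dots,L\}$. For a family $\theta=(\theta_e)$, write $\|\theta\|_*=\max_e\|\theta_e\|_1$.

\paragraph{Pilot.}
For each integer $n\in[\alpha^2,t-1]$ and entry $e$, let $\widehat\theta_{t,n,e}$ minimize $\|\theta\|_1$ subject to
\[
\Bigl\|\sum_qX_q(Y_{q,e}-X_q^\top\theta)\Bigr\|_\infty\le2\sqrt{n\ell}.
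\]
The sum is over fold-$0$ audits in $[t-n,t)$. Choose the largest $n$ such that $\|\widehat\theta_{t,n}-\widehat\theta_{t,k}\|_*\le2\alpha/\sqrt k$ for all integers $k\in[\alpha^2,n]$. Call the resulting estimate $\widetilde\theta_t$, and put $\widetilde\theta_t=0$ if $t-1<\alpha^2$. The pilot has entries $X_t^\top\widetilde\theta_{t,e}$, clipped to $[0,1]$.

\paragraph{Replicas.}
Let $S_t^j=\sum_qX_qX_q^\top$, summed over fold-$j$ audits in $[t-W,t)$. Call a round $t>W$ \emph{calm} if
\begin{equation}\label{eq:calm}
\max_{t-W\le q<t}\|\widetilde\theta_q-\widetilde\theta_t\|_*\le\frac{7\alpha}{\sqrt W}
\qquad\text{and}\qquad
S_t^j\succeq\frac{\kappa\rho W}{4L}I\quad(1\le j\le L).
\end{equation}
On a calm round, replica $j$ is the ordinary least-squares prediction at $X_t$ from these fold-$j$ audits, clipped entrywise to within $3\varepsilon$ of the pilot. On other rounds, every replica equals the pilot.

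The requirements of Section~\ref{sec:interface} hold with $\cG$ generated by all contexts, audit indicators, fold labels, and fold-$0$ tables.

\section{Performance Guarantees}

\subsection{A bias-to-regret theorem}

\begin{lemma}[Valid mixtures]\label{lem:valid}
On every regular round, $z_t\ge0$, its action coordinates sum to one, and $\|\xi_t\|\le\Lambda$.
\end{lemma}

\begin{theorem}[Regret from prediction bias]\label{thm:control}
With any estimator as in Section~\ref{sec:interface}, DPR is hard feasible and
\[
\Reg\le c_1\,\E\Bigl[(1+|\cI|)\log T+\sum_{t\notin\cI}B_t^2+\sqrt{|\cN|}+\sum_{t\in\cN}\beta_t\Bigr],
\]
where $c_1$ is polynomial in $m$, $1/\sigma$, and $1/b_{\min}$. Assumption~\ref{ass:linear} is not needed.
\end{theorem}

Two mechanisms give this bound. First, \eqref{eq:mix} is affine in each replica and in the price $\nu_t$. Given $\cG$, centered noise therefore drops out of the mean dynamics. Second, the router spends more when the request's estimated price exceeds $\nu_t$. This earns a gain quadratic in the price difference, which absorbs the first-order effect of bias.

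\subsection{Sparse estimation under drift}

From now on, $\tO$ hides factors polynomial in $s$, $K$, $m$, $1/\rho$, $1/\kappa$, $1/\sigma$, $1/b_{\min}$, and $\log(pT)$. Define
\[
\Phi(V)=\min\{\sqrt p\,V,\;T^{1/3}V^{2/3}\}.
\]

\begin{proposition}[Error and bias totals]\label{prop:est}
Under Assumption~\ref{ass:linear}, the estimator of Section~\ref{sec:estimator} satisfies $\E|\cI|=\tO(1+V_T)$,
\[
\E\sum_{t\in\cN}\beta_t=\tO\bigl(1+\sqrt{N_T}+N_T^{2/3}V_T^{1/3}\bigr),
\qquad
\E\sum_{t\notin\cI}B_t^2=\tO\bigl(1+\Phi(V_T)\bigr).
\]
\end{proposition}

Since $V_T\le2T$, we have $V_T\le2\Phi(V_T)$. Substituting into Theorem~\ref{thm:control} and using $\E\sqrt{|\cN|}\le\sqrt{N_T}$ gives the upper bound.

\begin{corollary}[Adaptive regret]\label{cor:upper}
Under Assumption~\ref{ass:linear}, and without knowledge of $N_T$ or $V_T$, DPR achieves
\[
\Reg=\tO\bigl(1+\sqrt{N_T}+N_T^{2/3}V_T^{1/3}+\Phi(V_T)\bigr).
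\]
\end{corollary}

\subsection{Lower bound}

\begin{theorem}[Minimax optimality]\label{thm:lower}
Let $m=1$, $K=s=2$, $b=\kappa=1/4$, $\sigma=1/32$, and $\rho\in(0,1]$. Let $p\ge1024$ and $0\le V\le T$, and fix any hard-feasible policy.
\begin{enumerate}
\item[(i)] Some instance satisfying Assumption~\ref{ass:linear} has $V_T\le V$, $N_T=0$, and
\[
\Reg\ge\tfrac1{80}\lfloor\Phi(V)/128\rfloor.
\]
\item[(ii)] For every integer $1\le N\le T$, some instance satisfying Assumption~\ref{ass:linear} has $V_T\le V$, $N_T\le N$, and
\[
\Reg\ge c_2\bigl(\sqrt N+N^{2/3}V^{1/3}+\Phi(V)\bigr),
\]
where $c_2>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

In part (i), one unknown coordinate changes the cost of a model by a fraction $\pm u$. The benchmark calls the model more often when it is cheaper, and gains order $u^2$ per request. For about $u^{-2}$ requests the router cannot identify the coordinate. Hedging across all candidates gains only order $u/\sqrt p$ per request. If $u$ is a large multiple of $p^{-1/2}$, the router thus loses a constant while the environment spends only $u$ of its variation.

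\subsection{Interpretation}

For $V_T\ge1$, the bounds give the following rates, up to the factors hidden in $\tO$.

\begin{center}
\begin{tabular}{ll}
\toprule
Workload & Paced regret\\
\midrule
Unrestricted & $T^{2/3}V_T^{1/3}$\\
Separated, $p\ge(T/V_T)^{2/3}$ & $T^{1/3}V_T^{2/3}$\\
Separated, $p\le(T/V_T)^{2/3}$ & $\sqrt p\,V_T$\\
Separated, no effective budget ($b=\one$) & at most $V_T$\\
\bottomrule
\end{tabular}
\end{center}

For the last row, separation with $b=\one$ gives a reward gap of at least $\sigma>2\varepsilon$. Playing the pilot's best action then errs only on $\cI$, and Proposition~\ref{prop:est} applies. Without drift, a separated workload has regret $\tO(1)$ by Corollary~\ref{cor:upper}. The polynomial price of dimension therefore requires both budgets and drift.

Forecasting even one noisy sequence of variation $V_T$ has minimax cumulative squared error of order $T^{1/3}V_T^{2/3}$, up to logarithms \cite{baby}. In the third row, routing regret can be polynomially smaller than this. The improvement is possible because Theorem~\ref{thm:control} does not charge for variance.

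\section{Limitations and Extensions}

\paragraph{Other parameters.}
The rate is sharp in $T$, $V_T$, $p$, and $N$. We have not optimized the polynomial dependence on the remaining parameters, and when $N=T$ our dependence on $s$ and $\rho$ is weaker than that stated in \cite{lw}. The constants are chosen for the proofs, and we report no experiments.

\paragraph{Responsive traffic.}
The control proof conditions on all contexts and audits. It does not cover requests that react to earlier routing decisions, or audits that reuse the live response.

\paragraph{Stronger benchmarks.}
The upper bound concerns expected regret against the paced benchmark. The lower bound also holds against any larger benchmark, such as the fluid program with one aggregate constraint.

\section{Conclusion}

Against the paced benchmark, near-degenerate requests are charged for prediction error, while separated requests are charged for squared prediction bias. Sparsity controls the first quantity at a logarithmic cost in dimension, but it gives weaker protection for the second. On separated workloads, each unit of drift costs order $\sqrt p$ in the worst case, until the total reaches $T^{1/3}V_T^{2/3}$.

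\appendix
\section{Proofs}

\subsection{Stability and refinement}

\begin{lemma}\label{lem:stable}
Let $\tau\in\{\sigma,\sigma/2\}$, and let $M,M'\in[0,1]^{d\times K}$ satisfy $|M-M'|\le\varepsilon$. If $M$ is $\tau$-separated, then $M'$ is $\tau/2$-separated with the same basis.
\end{lemma}

\begin{proof}
Write $G,r$ and $G',r'$ for the data on that basis. Since $\|G'-G\|\le d\varepsilon\le\tau/2$, we have $\|(G')^{-1}\|\le2/\tau\le4/\sigma$. Also $\|z\|,\|y\|\le\sqrt d/\tau\le\Lambda/2$. Hence
\[
z'-z=(G')^{-1}(G-G')z,\qquad y'-y=(G')^{-\top}\bigl(r'-r-(G'-G)^\top y\bigr)
\]
both have norm at most $4d\Lambda\varepsilon/\sigma$. Each basic variable and each reduced cost $y^\top G_j-r_j$ therefore changes by at most $6d^2\Lambda\varepsilon/\sigma\le\gamma\Lambda\le\tau/2$.
\end{proof}

Fix a regular round. Take as a reference table either the pilot or, if the round is accurate, $M_t$. By Lemma~\ref{lem:stable}, the reference is $\sigma/4$-separated with the pilot's basis. Let $G,r,z,y$ be its data and solutions on that basis, so that $\|z\|,\|y\|\le\Lambda$. From \eqref{eq:refine},
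\begin{equation}\label{eq:error}
\begin{aligned}
z^j-z&=(I-HG^j)(z^{j-1}-z)+H(G-G^j)z,\\
y^j-y&=(I-G^jH)^\top(y^{j-1}-y)+H^\top\bigl(r^j-r-(G^j-G)^\top y\bigr).
\end{aligned}
\end{equation}
The matrices $I-HG^j$ and $I-G^jH$ vanish for $j=0$, and otherwise have norm at most $6d\varepsilon/\sigma\le1/2$. Every $M_t^j$ is within $4\varepsilon$ of the reference, so the last term on each line has norm at most $16d\Lambda\varepsilon/\sigma$. Thus
\begin{equation}\label{eq:close}
\|z^L-z\|,\ \|y^L-y\|\le\frac{32d\Lambda\varepsilon}{\sigma}=\frac{\gamma\Lambda}{2d}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Use the pilot as reference. Then \eqref{eq:close} gives $\|z^L-z^0\|\le\sigma/4$ and $\|\widehat\lambda_t\|\le\Lambda$. The last term of \eqref{eq:mix} has norm at most $\gamma(2/\sigma)9\Lambda=\sigma/4$. Since $z^0\ge(\sigma/2)\one$, we get $z_t\ge0$.

Every $G^j$ has the same last row $\iota^\top$, the indicator of the action columns, and $\iota^\top H=(0,\dots,0,1)$. Hence \eqref{eq:refine} gives $\iota^\top z^j=1$ for $j\ge0$, and \eqref{eq:mix} gives $\iota^\top z_t=1$. Finally, $\|\xi_t\|\le\sqrt m+\|z^0\|+\sigma/2\le\Lambda$.
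\end{proof}

Call the policy with step 1 removed the \emph{virtual} policy. Let $\cF_{t-1}$ be generated by $\cH$ and the virtual policy's history before round $t$. Given $\cF_{t-1}$, the live outcomes of round $t$ still have mean table $M_t$.

\begin{lemma}\label{lem:linear}
On an accurate regular round, let $\lambda_t$ be the resource prices of $M_t$, so that $\|\lambda_t\|\le\Lambda$. The virtual policy satisfies
\begin{align}
\E[R_t(A_t)\mid\cF_{t-1}]&=v_t+\lambda_t^\top\E[\xi_t\mid\cF_{t-1}],\label{eq:reward}\\
\E[\xi_t\mid\cF_{t-1}]&=\gamma U_t(\lambda_t-\nu_t)+f_t.\label{eq:dynamics}
\end{align}
Here $U_t$ is $\cG$-measurable, $\|U_t-I\|\le1/2$, and $\|f_t\|\le\gamma\Lambda$. Moreover, $\|\E[f_t\mid\cG]\|\le c(B_t+1/T)$, with $c$ polynomial in $d/\sigma$.
\end{lemma}

\begin{proof}
Use $M_t$ as reference. We have $Gz_t-\bar b=(\E[\xi_t\mid\cF_{t-1}],0)$. The mean reward is $r^\top z_t=y^\top Gz_t$, and $y^\top\bar b=v_t$. This proves \eqref{eq:reward}.

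Let $U_t$ be the leading $m\times m$ block of $GH$. Then $\|U_t-I\|\le2d\varepsilon/\sigma\le1/2$, and \eqref{eq:dynamics} holds with
\[
f_t=[G(z^L-z)]_{1:m}+\gamma U_t(\widehat\lambda_t-\lambda_t).
\]
Since $\|G\|\le d$, \eqref{eq:close} gives $\|f_t\|\le\gamma\Lambda$.

Given $\cG$, replica $j$ is independent of $(z^{j-1},y^{j-1})$. So \eqref{eq:error} also holds with each iterate and each replica replaced by its conditional mean. The contraction factors remain at most $1/2$. For $j\ge1$, the last terms now have norm at most $4d\Lambda B_t/\sigma$. The errors at $j=0$ have norm at most $1$, so the mean errors at $j=L$ have norm at most $8d\Lambda B_t/\sigma+2^{-L}$. This proves the last claim.
\end{proof}

\subsection{Proof of the bias-to-regret theorem}

Step 1 of DPR ensures hard feasibility. We analyze the virtual policy first and then account for the meter. All probabilities and expectations in this proof are conditional on $\cG$, which fixes the regular rounds and the accurate rounds.

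Index the regular rounds consecutively by $k$, and let $h=\lceil2/(\eta\gamma)\rceil$. Call $k$ \emph{quiet} if $k\ge h$ and the regular rounds $k-h+1,\dots,k$ are all accurate. At most $h(1+|\cI|)$ regular rounds are not quiet.

\paragraph{The projection is rarely active on quiet rounds.}
On an accurate regular round, Lemma~\ref{lem:linear} gives
\[
\nu_k^\top\E[\xi_k\mid\cF_{k-1}]
\le-\tfrac\gamma2\|\nu_k\|^2+\tfrac52\gamma\Lambda\|\nu_k\|
\le-\tfrac\gamma4\|\nu_k\|^2+\tfrac{25}4\gamma\Lambda^2,
\]
where $\cF_{k-1}$ now denotes the history just before regular round $k$. Since $\eta\le\gamma/2$,
\[
\|\nu_{k+1}\|^2\le\|\nu_k+\eta\xi_k\|^2
\le(1-\eta\gamma/2)\|\nu_k\|^2+13\eta\gamma\Lambda^2+\zeta_k.
\]
Here $\zeta_k$ is a martingale difference with $|\zeta_k|\le32\eta\Lambda^2$. For quiet $k$, unrolling $h$ steps yields
\[
\|\nu_k+\eta\xi_k\|^2\le(64/\mathrm e+26)\Lambda^2+\sum_{i=0}^{h-1}(1-\eta\gamma/2)^i\zeta_{k-i}.
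\]
The projection is active only if the sum exceeds $14\Lambda^2$. The squared bounds on its terms add up to at most $2048\eta\Lambda^4/\gamma$. By Azuma's inequality, the probability is at most $\exp(-\gamma/(21\eta))=T^{-2}$.

\paragraph{Regret on regular rounds.}
Put $\bar\nu_k=\E\nu_k$ and $u_k=(\bar\nu_{k+1}-\bar\nu_k)/\eta$, so that $\|u_k\|\le\Lambda$. We use a potential of the mean price. Its increments are
\[
P_k=\frac{\|\bar\nu_{k+1}\|^2-\|\bar\nu_k\|^2}{2\eta}=\bar\nu_k^\top u_k+\frac\eta2\|u_k\|^2.
\]
Their sum is nonnegative because $\nu_1=0$. It therefore suffices to bound $\sum_k(\mathrm{reg}_k+P_k)$, where $\mathrm{reg}_k$ is the expected regret of regular round $k$. A round that is not quiet contributes at most $1+9\Lambda^2$.

Let $k$ be quiet. The projection moves its argument by at most $\eta\Lambda$, so $u_k=\E\xi_k+o_k$ with $\|o_k\|\le\Lambda T^{-2}$. Put $a_k=\lambda_k-\bar\nu_k$ and $F_k=\E f_k+o_k$. Since $U_k$ and $\lambda_k$ are $\cG$-measurable, Lemma~\ref{lem:linear} gives
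\[
u_k=\gamma U_ka_k+F_k,\qquad \mathrm{reg}_k=-\lambda_k^\top(u_k-o_k).
\]
Consequently,
\begin{align*}
\mathrm{reg}_k+P_k
&\le-a_k^\top u_k+\tfrac\eta2\|u_k\|^2+\Lambda^2T^{-2}\\
&\le-\tfrac\gamma2\|a_k\|^2+\|a_k\|\|F_k\|+\tfrac94\eta\gamma^2\|a_k\|^2+\eta\|F_k\|^2+\Lambda^2T^{-2}\\
&\le(1+1/\gamma)\|F_k\|^2+\Lambda^2T^{-2}.
\end{align*}
The last line uses $9\eta\gamma\le1$ and maximizes over $\|a_k\|$. Since $\|F_k\|\le c(B_k+1/T)+\Lambda T^{-2}$, the regular rounds are covered by the first two terms of the theorem.

\paragraph{Regret on the other rounds.}
Let $\cT$ be the set of rounds that are not regular. Lemma~\ref{lem:stable} gives $\cT\subseteq\cN\cup\cI$. Scale a true optimal mixture by $(1+\beta_t/b_{\min})^{-1}$, and give the remaining mass to the fallback. The result is feasible for the pilot and has pilot value at least $v_t-\beta_t-\beta_t/b_{\min}$. Hence round $t\in\cT$ has expected regret at most $(2+1/b_{\min})\beta_t$. Its conditional mean consumption is at most $b+\beta_t\one$.

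\paragraph{The meter.}
For the virtual policy, let
\[
Z=\max_{0\le t\le T}\max_i\sum_{q\le t}\bigl(C_{q,i}(A_q)-b_i\bigr).
\]
If the meter first acts in round $t$, then $Z>(T-t+1)b_{\min}-1$. It therefore removes at most $(Z+1)/b_{\min}$ reward.

On regular rounds $C_t(A_t)-b\le\xi_t$, because $w_t\ge0$. Every partial sum of the $\xi_k$ has norm at most $8\Lambda/\eta$ plus $\Lambda$ times the number of active projections. On $\cT$, we apply Doob's $L^2$ inequality to the centered consumption of each resource. Together these give
\[
\E Z\le\frac{8\Lambda}{\eta}+\Lambda\bigl(h(1+|\cI|)+1\bigr)+\sum_{t\in\cT}\beta_t+m\sqrt{|\cT|}.
\]
Add the three contributions, use $\beta_t\le1$ on $\cI$, and average over $\cG$. \qed

\subsection{Proof of the estimation proposition}

\paragraph{Concentration.}
Let $\cE$ be the event on which the following hold. In (a) and (b), the sum is over the fold-$0$ audits of an arbitrary interval of rounds, and $n$ is the length of that interval.
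\begin{enumerate}
\item[(a)] $\|\sum_qX_q(Y_{q,e}-X_q^\top\theta_{q,e})\|_\infty\le\sqrt{n\ell}$ for every $e$.
\item[(b)] The matrix $S=\sum_qX_qX_q^\top$ satisfies $|S-\E S|\le\sqrt{n\ell}$.
\item[(c)] The second condition in \eqref{eq:calm} holds for all $t>W$.
\end{enumerate}
By Hoeffding's inequality, each scalar bound in (a) and (b) fails with probability at most $2\exp(-\ell/2)$.

For (c), we use the matrix Chernoff bound \cite{tropp}. Suppose independent positive semidefinite $p\times p$ matrices have norm at most $R$, and their expected sum is at least $uI$. Then their sum is at least $(u/2)I$, except with probability $p\exp(-u/(8R))$. We take $R=p$ and $u=\kappa\rho W/(2L)$, which gives failure probability at most $p\exp(-\ell)$.

A union bound gives $\Pr(\cE^c)\le T^{-2}$. Each total in the proposition is at most $T$, so $\cE^c$ contributes at most $1/T$.

\paragraph{Pilot error.}
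Write $D(q,t)=\sum_{i=q+1}^t\Delta_i$. Call $n\in\{1,\dots,t-1\}$ \emph{admissible at $t$} if $D(t-n,t)\le n^{-1/2}$. All smaller lengths are then admissible. Let $n_t$ be the largest admissible length, or $0$ if there is none, and put $\omega_t=(n_t+1)^{-1/2}$. These quantities are deterministic.

Work on $\cE$, and let $n\ge\alpha^2$ be admissible. By (a) and $nD(t-n,t)\le\sqrt n$, the vector $\theta_{t,e}$ is feasible for the program defining $\widehat\theta_{t,n,e}$. Hence $\delta=\widehat\theta_{t,n,e}-\theta_{t,e}$ satisfies $\|S\delta\|_\infty\le4\sqrt{n\ell}$. Minimality of the $\ell_1$ norm puts at least half of $\|\delta\|_1$ on the support of $\theta_{t,e}$, so $\|\delta\|_1\le2\sqrt s\|\delta\|$. Using (b) and $\E S\succeq(\kappa\rho n/2)I$,
\[
\frac{\kappa\rho n}{8s}\|\delta\|_1^2\le\delta^\top(\E S)\delta\le4\sqrt{n\ell}\,\|\delta\|_1+\sqrt{n\ell}\,\|\delta\|_1^2.
\]
Since $n\ge\alpha^2$, we have $\sqrt{n\ell}\le\kappa\rho n/(64s)$. It follows that $\|\delta\|_1\le\alpha/\sqrt n$.

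If $n_t\ge\alpha^2$, the length $n_t$ thus passes the selection test, and $\|\widetilde\theta_t-\theta_t\|_*\le3\alpha/\sqrt{n_t}$. Otherwise $5\alpha\omega_t\ge1$. In both cases, on $\cE$,
\begin{equation}\label{eq:pilot}
\beta_t\le\min\{1,\|\widetilde\theta_t-\theta_t\|_*\}\le5\alpha\omega_t.
\end{equation}

\paragraph{Counting short windows.}
Since $\sum_{t>n}D(t-n,t)\le nV_T$, every integer $n\ge1$ satisfies
\begin{equation}\label{eq:count}
\#\{t:n_t<n\}\le n+n^{3/2}V_T.
\end{equation}
If the $j$th largest $\omega_t$ equals $n^{-1/2}$, then $j\le n+n^{3/2}V_T$. That value is therefore at most $\sqrt{2/j}+(2V_T/j)^{1/3}$. For any set $\mathcal S$ of at most $k$ rounds, summing over $j$ gives
\begin{equation}\label{eq:sums}
\sum_{t\in\mathcal S}\omega_t=O\bigl(\sqrt k+k^{2/3}V_T^{1/3}\bigr),\qquad
\sum_{t\in\mathcal S}\omega_t^2=O\bigl(\log T+k^{1/3}V_T^{2/3}\bigr).
\end{equation}
The bound on $\E|\cI|$ follows from \eqref{eq:pilot} and \eqref{eq:count} with $n=\lceil(5\alpha/\varepsilon)^2\rceil$. The bound on $\E\sum_{t\in\cN}\beta_t$ follows from \eqref{eq:pilot}, \eqref{eq:sums}, and Jensen's inequality.

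\paragraph{Bias on calm rounds.}
For $t>W$, define the deterministic quantities
\[
\delta_{q,t}=\max_e\sup_{x\in\cX}|x^\top(\theta_{q,e}-\theta_{t,e})|\le1,\qquad
\Gamma_t=\frac1W\sum_{q=t-W}^{t-1}\delta_{q,t}^2.
\]
Fix a calm round, a fold $j\ge1$, and an entry $e$. The error of the unclipped prediction is $X_t^\top\chi+\zeta$, where
\[
\chi=(S_t^j)^{-1}\sum_qX_qX_q^\top(\theta_{q,e}-\theta_{t,e}),\qquad
\zeta=\sum_qX_t^\top(S_t^j)^{-1}X_q\,(Y_{q,e}-X_q^\top\theta_{q,e}).
\]
The squared weights in $\zeta$ sum to $X_t^\top(S_t^j)^{-1}X_t\le\varepsilon^2/\ell$. Given $\cG$, the variable $\zeta$ is thus centered, has second moment at most $1$, and exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-2\ell)$.

Suppose the round is also accurate. If $|X_t^\top\chi|\le\varepsilon$, clipping changes the prediction by at most $|\zeta|\one\{|\zeta|>\varepsilon\}$. By Cauchy--Schwarz, this has conditional mean at most $1/T$. If $|X_t^\top\chi|>\varepsilon$, we use that the clipped prediction is within $4\varepsilon$ of the truth. In both cases the absolute bias of this entry is at most $4|X_t^\top\chi|+1/T$.

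The least-squares map from responses to coefficients has norm $\lambda_{\min}(S_t^j)^{-1/2}$, so $\|\chi\|^2\le4L\Gamma_t/(\kappa\rho)$. Both $\chi$ and calmness are determined before round $t$, and are therefore independent of $X_t$. Using $\E X_tX_t^\top\preceq\kappa^{-1}I$ and summing over $j$ and $e$,
\begin{equation}\label{eq:calmbias}
\E\bigl[B_t^2\one\{t\text{ is calm and accurate}\}\bigr]=\tO(\Gamma_t+T^{-2}).
\end{equation}

\paragraph{Rounds with $n_t\ge2W$.}
For such $t$, the length $W$ is admissible at every $q\in[t-W,t]$. On $\cE$, this gives $\|\widetilde\theta_q-\theta_q\|_*\le3\alpha/\sqrt W$. Sparsity and the lower eigenvalue bound also give
\[
\|\theta_q-\theta_t\|_*\le\sqrt{2s/\kappa}\,D(q,t)\le\alpha/\sqrt W.
\]
Hence $t$ is calm on $\cE$, and \eqref{eq:calmbias} applies. Moreover,
\[
\Gamma_t\le D(t-W,t)^2\le\min\{W^{-1/2}D(t-W,t),\,1/W\}.
\]
These $\Gamma_t$ sum to at most $\min\{\sqrt W\,V_T,T/W\}$. This is $\tO(\Phi(V_T))$, because $W=\tO(p)$ and $(\sqrt W\,V_T)^{2/3}(T/W)^{1/3}=T^{1/3}V_T^{2/3}$.

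\paragraph{Rounds with $n_t<2W$.}
By \eqref{eq:count}, the number $k$ of these rounds satisfies
\[
k\le\min\{T,\ 2W+(2W)^{3/2}V_T\}.
\]
If such a round is not calm, then $B_t=\beta_t\le5\alpha\omega_t$ on $\cE$. If it is calm at some point of $\cE$, then \eqref{eq:calm}, \eqref{eq:pilot}, and $\omega_t\ge(2W)^{-1/2}$ imply the deterministic inequalities
\[
\delta_{q,t}\le5\alpha\omega_q+15\alpha\omega_t\qquad(t-W\le q<t).
\]
Combining the two cases with \eqref{eq:calmbias}, and setting $\omega_q=0$ for $q\le0$,
\[
\E\bigl[B_t^2\one_\cE\one\{t\notin\cI\}\bigr]
=\tO\Bigl(\omega_t^2+\frac1W\sum_{i=1}^W\omega_{t-i}^2+T^{-2}\Bigr).
\]
Apply \eqref{eq:sums} separately for each shift $i$. These rounds contribute $\tO(1+k^{1/3}V_T^{2/3})$ in total. The quantity $k^{1/3}V_T^{2/3}$ is at most $T^{1/3}V_T^{2/3}$, and it is also
\[
O\bigl((\sqrt W\,V_T)^{2/3}+\sqrt W\,V_T\bigr)=O(1+\sqrt W\,V_T).
\]
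The contribution is therefore $\tO(1+\Phi(V_T))$. \qed

\subsection{Proof of the lower bound}

Both constructions draw an instance at random and bound the average regret. We allow the policy to see all live outcomes and audit tables of earlier rounds.

\paragraph{Part (i): the instance.}
Let $X_t$ be uniform on $\cX=\{1\}\times\{\pm1\}^{p-1}$, and set
\[
u=\max\Bigl\{\frac8{\sqrt p},\frac14\Bigl(\frac VT\Bigr)^{1/3}\Bigr\}\le\frac14,\qquad
n=\Bigl\lceil\frac1{10u^2}\Bigr\rceil\le\frac1{6u^2},\qquad
k=\Bigl\lfloor\frac V{16u}\Bigr\rfloor.
\]
Then $kn\le V/(96u^3)\le T$ and $k\ge\lfloor\Phi(V)/128\rfloor$.

The first $kn$ rounds form $k$ blocks of length $n$. Each block independently draws $J$ uniformly from $\{2,\dots,p\}$. Model 1 has reward $1/2$. Its consumption is Bernoulli with mean $g=(1+ux_J)/2$ in the block, and with mean $1/2$ after the last block. Model 2 has reward $0$ and consumption $1$. Audits have the same conditional law as live outcomes. The means are $2$-sparse, and $V_T\le ku\le V$.

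We always have $g\in[3/8,5/8]$. The basis consisting of model 1 and the fallback has inverse of norm at most $4$. Its weights are at least $1/3$, and its reduced costs equal $1/(2g)\ge4/5$. Thus $N_T=0$.

\paragraph{Part (i): regret.}
The local value is $b/(2g)$. Its mean is $b/(1-u^2)\ge b+bu^2$ inside the blocks and $b$ afterwards. Let $I_t=\one\{A_t=1\}$. Taking expectations in the budget constraint gives
\[
\E\sum_tR_t(A_t)=\frac12\E\sum_tI_t\le Tb-\frac u2\sum_{t\le kn}\E[I_tX_{t,J}].
\]
We show below that $|\E[I_tX_{t,J}]|\le2/\sqrt p$. Since $b=1/4$ and $u\ge8/\sqrt p$, the average regret is then at least
\[
kn\Bigl(\frac{u^2}4-\frac u{\sqrt p}\Bigr)\ge\frac{knu^2}8\ge\frac k{80}.
\]

Let $w_j$ be the posterior probability that $J=j$ before round $t$. The context $X_t$ is independent of $J$ and of the past. Hence
\[
|\E[I_tX_{t,J}]|\le\E\Bigl|\sum_jw_jX_{t,j}\Bigr|\le\Bigl(\E\sum_jw_j^2\Bigr)^{1/2}.
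\]
For each earlier round $q$ of the current block, encode the live and audit consumptions of model 1 as signs $S_q,S_q'$. Let $\E_0$ refer to the law under which these signs are fair coins, independent of each other and of the contexts. The likelihood ratio of $J=j$ is
\[
Z_j=\prod_q(1+uS_qX_{q,j})(1+uS_q'X_{q,j}),
\]
and $w_j=Z_j/\sum_iZ_i$. By symmetry and the arithmetic--harmonic mean inequality,
\[
\E\sum_jw_j^2=\E_0\frac{Z_2^2}{\sum_{i=2}^pZ_i}\le\frac1{(p-1)^2}\sum_{i=2}^p\E_0\frac{Z_2^2}{Z_i}.
\]
The term $i=2$ equals $1$. For $i\ne2$, the expectation factors over rounds. Given $S_q\ne S_q'$, the factor is $1-u^2$. Given $S_q=S_q'$, it is
\[
(1+6u^2+u^4)\frac{1+u^2}{(1-u^2)^2}\le\exp(10u^2).
\]
There are at most $n-1<1/(10u^2)$ factors. Thus $\E\sum_jw_j^2\le\mathrm e/(p-1)\le4/p$, which proves part (i).

\paragraph{Part (ii).}
Use the same contexts, but halve the second coordinate in rounds $t>N$. Set
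\[
V'=\min\{V,N\},\quad
k=\max\{1,\lceil N^{1/3}(V')^{2/3}\rceil\}\le N,\quad
n=\lfloor N/k\rfloor,\quad
u=\frac1{32\sqrt n}.
\]
Neither model consumes anything. Model 1 has reward $1/2$. Model 2 has Bernoulli reward with mean $3/8+x_2/8\pm u$. The sign is drawn fairly and independently in each of $k$ consecutive blocks of length $n$, and is frozen afterwards. Since $n\ge N/(2k)$,
\[
V_T\le2u(k-1)\le\frac{(k-1)^{3/2}}{8\sqrt N}\le V.
\]
For $t>N$, model 1 is better by at least $1/32$. The basis consisting of model 1 and the slack is then $\sigma$-separated, so $N_T\le N$.

The budget never binds, so every round has nonnegative expected regret. Within a block, the policy sees at most $2n$ informative rewards. Each contributes Kullback--Leibler divergence at most $24u^2$ between the two signs, for a total below $1/2$. By Pinsker's inequality, when $X_{t,2}=1$ the policy misses the better model with probability at least $1/4$. The average regret is therefore at least
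\[
\frac{knu}8\ge\frac{\sqrt{Nk}}{512}\ge\frac1{512}\max\bigl\{\sqrt N,\;N^{2/3}(V')^{1/3}\bigr\}.
\]

Take whichever of the two constructions gives the larger bound. The term $\sqrt N\ge1$ absorbs the rounding in part (i). If $V>N$, then $N^{2/3}V^{1/3}\le V\le\Phi(V)$, so replacing $V'$ by $V$ changes only the constant. \qed

\end{document}
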